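\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newcommand{\proof}{\noindent{\bf Proof}\quad}
\newcommand{\eproof}{\hfill$\Box$\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Diag}{Diag}

\title{Double Well Potential Functions and Their $2^n$ Phase Portraits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steepest descent flow of the double well potential function in $R^n$ is
studied, in the metric defined by its quartic term. We prove that the stable and
unstable manifolds of nondegenerate critical points always meet transversally,
with no genericity assumption on the data. By deforming the canonical dual
function, we then show that the potentials without degenerate critical points
have exactly $2^n$ phase portraits up to topological equivalence. In each
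portrait, one critical point is joined to another by an orbit if and only if it
has the larger Morse index. The transversality theorem extends to the
trust-region subproblem on the sphere, to cubic regularization, and to a forced
nonlocal Ginzburg-Landau equation in any space dimension. An example shows that
it can fail in other metrics.
\end{abstract}
{\bf Key Words:} Double well potential, Canonical duality, Morse-Smale flow,
Heteroclinic orbit, Trust-region subproblem.

\section{Introduction}
In this paper, we consider the double well potential function
\begin{equation}\label{DWP}
(\mathrm{DWP}):\qquad
\Pi(x)=\frac12\Big(\frac12\|Bx-c\|^2-d\Big)^2+\frac12x^TAx-f^Tx,\qquad x\in R^n,
\end{equation}
of Fang, Gao, Lin, Sheu and Xing \cite{I}, where $A$ is symmetric. As is done
there after a space reduction, we assume $B^TB\succ0$. We study the steepest
descent flow in the norm $\|Bx\|$,
\begin{equation}\label{xflow}
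B^TB\,\dot x=-\nabla\Pi(x).
\end{equation}
In \cite{I}, the model is derived from a discrete Ginzburg-Landau functional by
replacing $\sum_i x_i^4$ with $(\sum_i x_i^2)^2$. In that case $B$ is a multiple
of the identity, and (\ref{xflow}) is the ordinary gradient flow up to a scaling
of time.

The stated aim of \cite{I} and of its sequel \cite{II} is to list the possible
configurations of (\ref{DWP}). These papers find the global minimizers, and show
that there is at most one local non-global minimizer and at most one local
maximizer. Results of this kind go back to Mart\'{\i}nez \cite{Ma} for the
trust-region subproblem, and were extended to other powers of the norm in
\cite{HSY}. The equilibria of the related loaded beam are analyzed in \cite{CGP}.
On the dynamical side, Carmon and Duchi \cite{CD} and Mor, Shustin and Avron
\cite{MSA} use sign conditions in the eigenbasis of $A$ to find starting points
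from which gradient methods reach the global minimum. None of these results tells
how the saddle points are joined to each other and to the wells. We therefore
ask: {\it how many different phase portraits does (\ref{xflow}) have?}

The main difficulty is that the portrait of a gradient flow may change while all
critical points stay nondegenerate, for instance when an orbit joins two saddles
of equal index. Such orbits can be removed by a small perturbation of the vector
field \cite{Sm}, but they are to be expected in families. Only special families
are known to avoid them altogether. The best known are scalar parabolic equations
on an interval, by Henry \cite{He} and Angenent \cite{An}, and their tridiagonal
analogues \cite{FO}. The proofs count sign changes along a line, and the property
fails for reaction-diffusion equations in higher space dimension \cite{Po}.

We prove that (DWP) is another such family, whatever the matrix $A$ and the force
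$f$ are (Section 3). We then show that, when all critical points are
nondegenerate, the portrait is determined by a subset $S$ of $\{1,\dots,n\}$, and
that all $2^n$ subsets occur (Section 4). In these terms, the number of wells
only records whether $1\in S$, and the presence of a local maximizer only whether
$n\in S$. Finally, we determine all connections between critical points
(Section 5). To our knowledge, these three results are new.

\section{Format setting and the type of a potential}
Choose $P$ such that $P^TB^TBP=I$ and $P^TAP$ is diagonal, and put
$x=(B^TB)^{-1}B^Tc+Pw$, as in \cite{II}. Up to an additive constant, $\Pi$ becomes
\[
F(w)=\frac18\|w\|^4-\frac12\sum_{i=1}^n\beta_iw_i^2-\psi^Tw,
\]
and (\ref{xflow}) becomes $\dot w=-\nabla F(w)$, that is,
\begin{equation}\label{flow}
\dot w_i=(\beta_i-\sigma)w_i+\psi_i,\qquad i=1,\dots,n,
\end{equation}
where $\sigma=\sigma(w)=\frac12\|w\|^2$. We call $(\beta,\psi)\in R^{2n}$ the
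{\it data}. By permuting and reflecting coordinates, we may assume
$\beta_1\ge\dots\ge\beta_n$ and $\psi\ge0$ whenever convenient. The Hessian is
$\nabla^2F(w)=\Diag(\sigma-\beta_i)+ww^T$. The number of its negative eigenvalues
at a critical point $p$ is denoted by $\ind p$.

If $q$ is a critical point, then for every $p$,
\[
F(p)-F(q)=\frac12\sum_i(\sigma(q)-\beta_i)(p_i-q_i)^2
+\frac12(\sigma(p)-\sigma(q))^2 .
\]
When $p$ is also critical, we exchange $p$ and $q$ and subtract, to obtain
\begin{equation}\label{order}
F(p)-F(q)=\frac14\big(\sigma(q)-\sigma(p)\big)\|p-q\|^2 .
\end{equation}
Identities of this kind are classical in constrained least squares \cite{Ga}.

The canonical dual function of \cite{I}, now taken on the whole real line, and
its derivative are
\[
\Pi^d(s)=-\frac{s^2}2-\frac12\sum_{\psi_i\ne0}\frac{\psi_i^2}{s-\beta_i},\qquad
g(s)=\frac12\sum_{\psi_i\ne0}\frac{\psi_i^2}{(s-\beta_i)^2}-s .
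\]
We set $g=+\infty$ at its poles. The function $g$ is positive on $(-\infty,0)$.
It is convex on every interval without poles, with $g''>0$ if $\psi\neq0$.

The data are called {\it Morse} if all critical points of $F$ are nondegenerate.
By Sard's theorem this holds for almost every $\psi$. The data are called
{\it regular} if $g(\beta_i)>0$ for all $i$ and all real zeros of $g$ are simple.
With $\beta_{n+1}=-\infty$, the {\it type} of regular data is
\[
S=\{k\in\{1,\dots,n\}\mid g(s)<0\ \text{for some}\ s\in(\beta_{k+1},\beta_k)\}.
\]
The next statement is the usual secular equation argument, used in \cite{II} for
the local extrema.

\begin{pro}\label{index}
Regular data are Morse, and $w\mapsto\sigma(w)$ is a bijection from the critical
points to the real zeros of $g$, with $F(w)=\Pi^d(\sigma(w))$. There is one zero
in $(\beta_1,\infty)$, of index $0$. For each $k\in S$ there are two zeros in
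$(\beta_{k+1},\beta_k)$, the left one of index $k$ and the right one of index
$k-1$. There are no others. In particular,
\begin{equation}\label{poly}
\sum_{\nabla F(p)=0}z^{\ind p}=1+(1+z)\sum_{k\in S}z^{k-1}.
\end{equation}
\end{pro}
\proof Let $w$ be critical and $s=\sigma(w)$. If $s$ equals some $\beta_i$, then
$g(s)=-\frac12\sum_{\beta_j=s}w_j^2\le0$, which is excluded. Hence
$w_i=\psi_i/(s-\beta_i)$ and $g(s)=0$. The converse and the value of $F$ follow
by substitution. The number of zeros, and the sign of $g'$ at each, follow from
convexity. For $s\in(\beta_{k+1},\beta_k)$, the matrix $\Diag(s-\beta_i)$ has $k$
negative eigenvalues, and adding $ww^T$ removes at most one of them. The formula
\begin{equation}\label{det}
\det\nabla^2F(w)=-g'(s)\prod_i(s-\beta_i)
\end{equation}
decides which case occurs. For $s>\beta_1$ the Hessian is positive definite.
\eproof

The critical points are bounded locally uniformly in the data. Hence the Morse
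data form an open set, on which the left side of (\ref{poly}) is locally
constant. By (\ref{det}), Morse data with all $\psi_i\ne0$ are regular. Therefore
(\ref{poly}) holds for all Morse data with a unique set $S$, which we again call
the type.

\section{Transversality of the (DWP) flow}
Let $w(t)$ be a nonconstant orbit from a nondegenerate critical point $p$ to a
nondegenerate critical point $q$. We use the standard adjoint criterion
\cite{Pa}. If the unstable manifold $W^u(p)$ and the stable manifold $W^s(q)$ are
not transversal along $w$, then $\dot y=\nabla^2F(w(t))y$ has a nonzero solution
that tends to $0$ as $t\to\pm\infty$. This equation reads
\begin{equation}\label{adj}
\dot y_i=(\sigma-\beta_i)y_i+Nw_i,\qquad i=1,\dots,n,
\end{equation}
with $N=w^Ty$. The key fact is that $N$ cannot change sign. It follows from the
monotonicity of a piecewise linear function of $y$, by a computation in the
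spirit of the $L^1$ contraction principle for Markov processes. We state it in a
form that also covers the extensions below.

\begin{pro}\label{sign}
Let $\psi\ge0$ and let $\sigma(t)$ be any continuous function. Let $w$ be a
bounded solution of (\ref{flow}) on $R$, and let $K=\{i\mid w_i\not\equiv0\}$.
Let $y$ solve (\ref{adj}) with $N=\sum_{i\in K}\eta_i(t)y_i$, where the $\eta_i$
are bounded and measurable, and let $y(t)\to0$ as $t\to\pm\infty$. Put $M=w^Ty$,
and suppose that $MN>0$ wherever $M\neq0$. Then either $N\ge0$ almost everywhere
or $N\le0$ almost everywhere. If $\psi=0$, then $N=0$ almost everywhere.
\end{pro}
\proof We take $\sgn0=0$. The derivative of a locally absolutely continuous
function vanishes almost everywhere on its zero set. Since
$\dot M=\psi^Ty+N\|w\|^2$, we have almost everywhere
\begin{align}
\frac d{dt}|M|&=\dot M\sgn N=\sum_i\big(\psi_iy_i\sgn N+w_i^2|N|\big),\notag\\
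\frac d{dt}\big(w_i|y_i|\big)&=\psi_i|y_i|+w_i^2N\sgn y_i.\label{one}
\end{align}
Adding these equations gives
\begin{equation}\label{lyap}
\frac d{dt}\Big(|M|+\sum_iw_i|y_i|\Big)
=\sum_i\big(\psi_i|y_i|+w_i^2|N|\big)\big(1+\sgn N\sgn y_i\big).
\end{equation}
Every term on the right is nonnegative, and the function on the left tends to $0$
at both ends. So every term vanishes almost everywhere.

The function $w_i\exp\int_0^t(\sigma-\beta_i)$ is constant or strictly
increasing. Hence $w_i$ has at most one zero for $i\in K$, and we conclude that
\begin{equation}\label{opp}
\sgn y_i=-\sgn N\quad\text{almost everywhere on }\{N\ne0\},\qquad i\in K.
\end{equation}
If $\psi_i=0$ for some $i\in K$, the right side of (\ref{one}) equals
$-w_i^2|N|$. Integration over $R$ then gives $N=0$ almost everywhere. If $K$ is
empty, then $N=0$ by definition.

In the remaining case, $\psi_i>0$ for all $i\in K$. Then (\ref{lyap}) also shows
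that $y_K=(y_i)_{i\in K}$ vanishes almost everywhere on $\{N=0\}$. By (\ref{opp})
and continuity, for every $t$ we have $y_K(t)\ge0$ or $y_K(t)\le0$ componentwise.
The vector $y_K$ solves a closed linear system, so if it vanishes at some time,
it vanishes at all earlier times. Thus $\{t\mid y_K(t)\ne0\}$ is an interval. By
connectedness, $y_K$ stays in one of the two orthants, and (\ref{opp}) completes
the proof. \eproof

\begin{thm}\label{trans}
For arbitrary data and any nondegenerate critical points $p$ and $q$ of $F$, the
manifolds $W^u(p)$ and $W^s(q)$ are transversal.
\end{thm}
\proof The case $p=q$ is clear. Otherwise, suppose that transversality fails, and
take $w$ and $y$ as in the adjoint criterion. We may assume $\psi\ge0$. Since
$F(p)>F(q)$, equation (\ref{order}) gives $\sigma(p)<\sigma(q)$. The weight
\[
\omega(t)=\exp\int_0^t\big(\sigma(p)-\sigma(w(t'))\big)\,dt'
\]
is therefore bounded as $t\to+\infty$. It is also bounded as $t\to-\infty$,
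because $w(t)\to p$ exponentially. From (\ref{flow}), (\ref{adj}) and
$\psi_i=(\sigma(p)-\beta_i)p_i$, we get
\[
\frac d{dt}\big[y^T(p-w)\big]=(\sigma-\sigma(p))\,y^Tp+Nw^T(p-w),
\]
and hence
\begin{equation}\label{pair}
\frac d{dt}\big[\omega\,y^T(p-w)\big]
=\omega\big[(\sigma-\sigma(p))M+Nw^T(p-w)\big].
\end{equation}
Here $M=N$, so the right side equals $-\frac12\omega N\|w-p\|^2$. It has one sign
by Proposition \ref{sign}, and its integral over $R$ is zero. Thus $N\equiv0$.

Now $y_i(t)=y_i(0)\exp\int_0^t(\sigma-\beta_i)$. If $y_i(0)\ne0$, decay at both
ends requires $\sigma(q)\le\beta_i\le\sigma(p)$, which is impossible. So $y=0$, a
contradiction. \eproof

The same argument applies to three related problems.

\begin{thm}\label{ext}
Let $Q(w)=-\frac12\sum_i\beta_iw_i^2-\psi^Tw$. In each of the following systems,
the unstable manifold of any nondegenerate equilibrium is transversal to the
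local stable manifold of any other nondegenerate equilibrium:
\begin{itemize}
\item[(a)] the steepest descent flow of $Q$ on the sphere $\|w\|=1$;
\item[(b)] the steepest descent flow of $Q(w)+\frac1\rho\|w\|^\rho$ on $R^n$, for
$\rho\ge3$;
\item[(c)] the equation
$\partial_t\mu=\Delta\mu+(\nu-\frac12\|\mu\|_{L^2}^2)\mu+\psi$ in $L^2(\Omega)$,
with Dirichlet or Neumann conditions, where $\Omega$ is a bounded smooth domain
of any dimension, $\nu\in R$ and $\psi\in L^2(\Omega)$.
\end{itemize}
\end{thm}
\proof (a) The flow is (\ref{flow}) with $\sigma=\sum_i\beta_iw_i^2+\psi^Tw$. For
critical points we have $Q(p)-Q(q)=\frac12\sum_i(\sigma(q)-\beta_i)(p_i-q_i)^2$,
so (\ref{order}) holds for $Q$. An adjoint solution is a tangent vector $y(t)$
whose inner product with every tangent solution of the linearized flow is
constant. It therefore satisfies (\ref{adj}) with some scalar $N$, and
$M\equiv0$ gives $N=-\psi^Ty$. Since $\psi_i=0$ for $i\notin K$, Proposition
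\ref{sign} applies. The right side of (\ref{pair}) is again
$-\frac12\omega N\|w-p\|^2$, and the proof ends as before.

(b) Now $\sigma=\|w\|^{\rho-2}$ and $N=(\rho-2)\|w\|^{\rho-4}M$, with $N=0$ at
$w=0$. Let $p,q$ be critical points of norms $a,b$. The trapezoid rule along the
segment $[p,q]$ is exact for $\nabla Q$. So the value at $q$ minus the value at
$p$ is
\[
\Big(\frac1\rho-\frac12\Big)(b^\rho-a^\rho)+\frac12(b^{\rho-2}-a^{\rho-2})\,p^Tq .
\]
This is zero if $a=b$. If $a<b$, then by $p^Tq\le ab$ it is at most
\[
\int_a^br^{\rho-1}dr-\frac12(a^{\rho-1}+b^{\rho-1})(b-a)<0 .
\]
Hence an orbit from $p$ to $q$ again has $\sigma(p)<\sigma(q)$.

The right side of (\ref{pair}) is $-\omega MD$, where
$D=\sigma(p)-\sigma(w)-\nabla\sigma(w)^T(p-w)$ is nonnegative because $\sigma$ is
convex. By Proposition \ref{sign}, $MD=0$ almost everywhere. Suppose that
$M\ne0$ on an interval. Then $D=0$ there, which is possible only if $\rho=3$ and
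$p$ is a nonnegative multiple of $w(t)$. If $p=0$, then $\psi=0$, and Proposition
\ref{sign} gives $M=0$. If $p\ne0$, then $\dot w$ is a nonzero multiple of $w$ on
the interval. But $y^T\dot w$ is constant and tends to zero, so again $M=0$. Thus
$N\equiv0$, and we finish as before.

(c) In an orthonormal eigenbasis of $\Delta$, with signs chosen so that
$\psi_i\ge0$, the equation is (\ref{flow}) with countably many coordinates. The
adjoint criterion holds for such parabolic equations \cite{He}, with $y$
continuous in $L^2$ and tending to zero at both ends. Identity (\ref{order}) is
unchanged. All sums in (\ref{one})--(\ref{pair}) converge absolutely, with
locally uniform bounds, by the Cauchy-Schwarz inequality. We may therefore
integrate the coordinate identities in time and then sum them. The last step of
Proposition \ref{sign} uses uniqueness for the adjoint equation only in
decreasing time, which is its well-posed direction. So both proofs carry over.
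\eproof

\section{Deformation of the dual function}
Two flows are {\it topologically equivalent} if a homeomorphism maps orbits to
orbits and preserves their direction. We use the following structural stability
theorem \cite{PS,Ro}. Suppose that the nonwandering set of a smooth vector field
on a closed manifold consists of finitely many hyperbolic zeros, whose stable and
unstable manifolds are transversal. Then every $C^1$-close field is topologically
equivalent to it, by a homeomorphism close to the identity.

\begin{pro}\label{stable}
Data in the same connected component of the set of Morse data have topologically
equivalent flows.
\end{pro}
\proof The field $-\nabla F/(1+\|w\|^2)$ has the same orbits as (\ref{flow}). In
the chart $u=w/\|w\|^2$ it reads
\[
\dot u=\frac{\frac12u+(\|u\|^2I-2uu^T)\big(\Diag(\beta_i)u+\|u\|^2\psi\big)}
{1+\|u\|^2}.
\]
It thus extends to the sphere $R^n\cup\{\infty\}$, smoothly in the point and in
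the data, with a hyperbolic source at $\infty$. Since $F$ decreases strictly
along nonconstant orbits, only the zeros are nonwandering. By Theorem
\ref{trans}, the structural stability theorem applies to all Morse data. An
equivalence close to the identity fixes $\infty$. So the equivalence class of the
flow on $R^n$ is locally constant. \eproof

It remains to join all data of the same type. For $S=\{k_1<\dots<k_m\}$, put
$k_0=0$ and define the {\it model} of type $S$ by
\begin{equation}\label{model}
\beta_i=\begin{cases}m+1-l,&k_{l-1}<i\le k_l,\\ -1,&i>k_m,\end{cases}
\qquad\psi=\varepsilon\sum_{l=1}^me_{k_l},
\end{equation}
where $e_i$ is the $i$th unit vector. For all small $\varepsilon>0$, these data
are regular and have type $S$.

We first prepare arbitrary regular data without changing $g$. If $\beta_i$ is not
a pole, then $\psi_i=0$, and we may slide $\beta_i$ within its component of
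$\{g>0\}$. A bounded component contains a pole, by convexity, and we slide
$\beta_i$ to that pole. The unbounded component contains $(-\infty,0)$. In that
case we slide $\beta_i$ to $-1$ and call the coordinate {\it parked}. Since
$g(-1)>0$ for all data, parked coordinates never affect regularity.

The other coordinates form blocks, one for each pole, and
\[
\Pi^d(s)=-\frac{s^2}2-\sum_{l=1}^m\frac{c_l}{s-\lambda_l},\qquad
\lambda_1>\dots>\lambda_m,\quad c_l>0 .
\]
We vary $(\lambda,c)$ by moving whole blocks and rescaling their parts of $\psi$.
Put $\lambda_{m+1}=-\infty$ and $I_l=(\lambda_{l+1},\lambda_l)$, and let $Z$ be
the set of $l\in\{1,\dots,m\}$ such that $g>0$ on $I_l$.

Deforming a real rational function through its critical values is a familiar
idea; see \cite{NSV}. Here we need a deformation that keeps the special form of
$\Pi^d$. The one below raises all critical values of $F$ at the same rate until a
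pole is lost.

\begin{pro}\label{reduce}
If $Z$ contains some $j<m$, then the data can be joined, within the Morse data,
to regular data for which $g$ has fewer than $m$ poles.
\end{pro}
\proof Let $r_0>\dots>r_{2h}$ be the real zeros of $g$, where $h=m-|Z|$. For
$l\in Z$, let $s_l$ be the minimizer of $g$ on $I_l$. These numbers depend
smoothly on $(\lambda,c)$ in the open set $\mathcal U$ on which the poles are
strictly ordered, the $c_l$ are positive, the real zeros are simple, and $Z$ is
the given set. Define
\[
G(s)=\frac{(s-s_j)\prod_{i=0}^{2h}(r_i-s)\prod_{l\in Z\setminus\{j\}}(s-s_l)^2}
{\prod_{l=1}^m(s-\lambda_l)^2}.
\]
The numerator has degree $2m$ and leading coefficient $-1$, so
\[
1+G(s)=\sum_{l=1}^m\Big(\frac{a_l}{s-\lambda_l}+\frac{b_l}{(s-\lambda_l)^2}\Big).
\]
The product $\prod_i(r_i-s)$ has the sign of $g(s)$. Hence $b_l$ has the sign of
$\lambda_l-s_j$, and $G'(s_j)>0$.

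Consider on $\mathcal U$ the smooth system $dc_l/d\tau=-a_l$,
$d\lambda_l/d\tau=-b_l/c_l$. It is equivalent to
\[
\partial_\tau\Pi^d=1+G.
\]
Its maximal forward solution, defined on $[0,T)$, has three properties.
\begin{itemize}
\item[(i)] The poles $\lambda_1,\dots,\lambda_j$ decrease and the others
increase. Since $j<m$ and their order is preserved, they all stay bounded.
\item[(ii)] Each critical value $\Pi^d(r_i)$ has derivative $1+G(r_i)=1$.
\item[(iii)] For $l\in Z$, the value $g(s_l)$ has derivative $G'(s_l)\ge0$. So
$g\ge\gamma$ on all $I_l$ with $l\in Z$, for a constant $\gamma>0$ independent of
$\tau$.
\end{itemize}
By (ii), $\min F$ increases at unit rate. Since $\min F\le F(0)=0$, we have
$T<\infty$. Moreover $\psi$ stays bounded, as one sees from (i) and
$F(\psi/\|\psi\|)\ge\min F$. Hence the critical points stay bounded as well.

Along a sequence $\tau\to T$, let $(\lambda,c)\to(\lambda^*,c^*)$ and
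$r_i\to r_i^*$. The differences of the critical values are nonzero constants, so
by (\ref{order}) the $r_i^*$ are distinct. We claim that the limit data are
regular.

Their function $g^*$ is the pointwise limit of $g$ away from the points
$\lambda_l^*$. It is continuous with values in $(-\infty,+\infty]$, and it does
not vanish identically on any interval. Consequently $g^*\le0$ on
$[r_0^*,\infty)$ and on the intervals $[r_{2i}^*,r_{2i-1}^*]$, while $g^*\ge0$ on
each of the disjoint intervals
\[
J=[r_{2i+1}^*,r_{2i}^*]\quad(0\le i<h),\qquad J=(-\infty,r_{2h}^*].
\]
In particular $g^*(r_i^*)=0$. On $[r_0^*,\infty)$ we have $(g^*)'\le-1$. On
$[r_{2i}^*,r_{2i-1}^*]$ the function $g^*$ is convex, so it is negative inside
and has nonzero derivative at the ends. Thus all $r_i^*$ are simple zeros.

Every $\lambda_l^*$ lies in one of the intervals $J$. Fix $J$, and let $H$ be the
convex hull of the $\lambda_l^*$ in $J$. If $J$ is unbounded and $H$ is nonempty,
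extend $H$ to $-\infty$. These $\lambda_l^*$ are the limits of the poles in a
single component of $\{g>0\}$. So if $H$ has more than one point, (iii) gives
$g^*\ge\gamma$ on $H$. If $H$ is a single point, then $J$ is bounded and this
point is a pole of $g^*$. Otherwise $g^*$ would be convex and nonnegative on $J$
and zero at both ends, hence zero on $J$. In all cases $g^*>0$ on $H$. On each
component of $J\setminus H$, the function $g^*$ is convex and nonnegative and
vanishes at an end $r_i^*$, so it has no further zero there. This proves the
claim.

If $g^*$ had $m$ poles, then $(\lambda^*,c^*)$ would lie in $\mathcal U$. This is
impossible for a maximal solution with $T<\infty$. Finally, the Morse data form
an open set, so a point of the solution close to the limit can be joined to it by
a segment. \eproof

\begin{thm}\label{class}
Two double well potentials on $R^n$ with Morse data have topologically equivalent
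flows if and only if they have the same type. Every subset of $\{1,\dots,n\}$ is
a type. Hence there are exactly $2^n$ such phase portraits.
\end{thm}
\proof An equivalence preserves the dimensions of the unstable manifolds, so by
(\ref{poly}) it preserves the type. The models (\ref{model}) realize all types.
By Proposition \ref{stable}, it is now enough to join any Morse data to a model,
up to an orthogonal change of coordinates. The type is constant along such a
path.

A small perturbation makes the data regular. We then alternate the preparation
step with Proposition \ref{reduce} until $Z\subseteq\{m\}$.

Suppose that $Z=\{m\}$. We decrease $\lambda_m$, if necessary, until it is
negative. This raises $g$ to the left of the new position of the pole and lowers
it to the right of the old one, so the data stay regular. We then decrease $c_m$
to zero and park the block. During this step, $g$ stays positive on
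$(-\infty,0)$ and keeps a negative value in each of $I_1,\dots,I_{m-1}$. So the
data again stay regular, and we arrive at $Z=\emptyset$.

For fixed $m$, consider the set of $(\lambda,c)$ such that $g$ has a negative
value in every $I_l$. On this set $\lambda_m>0$. The set is preserved when the
$c_l$ are decreased to smaller positive values. Over any compact family of poles
$\lambda_1>\dots>\lambda_m>0$, it contains all sufficiently small $c$. We can
therefore move to $\lambda_l=m+1-l$ and $c_l=\varepsilon^2/2$. An orthogonal
change of coordinates now gives (\ref{model}). \eproof

\section{Connections between the critical points}
Theorem \ref{class} allows us to read the connections of any potential from its
model.

\begin{thm}\label{graph}
Let the data be Morse of type $S$, and let $p\ne q$ be critical points. There is
an orbit from $p$ to $q$ if and only if $\ind p>\ind q$. If $\ind p=k$ and
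$\ind q=k-1$, there is exactly one such orbit when $k\in S$, and there are
exactly two when $k\notin S$.
\end{thm}
\proof By Theorem \ref{trans}, a nonempty intersection $W^u(p)\cap W^s(q)$ has
dimension $\ind p-\ind q$, which must then be positive. For the rest, we may work
with the model (\ref{model}), where $\lambda_l=m+1-l$.

The subspace $E$ spanned by $e_{k_1},\dots,e_{k_m}$ is invariant. For
$\varepsilon=0$, the restriction of $F$ to $E$ is Morse, with critical points
\[
p_l^\pm=\pm\sqrt{2\lambda_l}\,e_{k_l}\quad(1\le l\le m),\qquad p_{m+1}^+=0.
\]
We keep these names for their continuations to small $\varepsilon>0$, and we call
$l$ the {\it level}. By Proposition \ref{index}, these $2m+1$ points are then all
the critical points in $R^n$. Since $w_{k_l}=\varepsilon/(\sigma-\lambda_l)$ at a
critical point, we have $\sigma(p_l^-)<\lambda_l<\sigma(p_l^+)$. The indices in
$R^n$ are therefore
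\[
\ind p_l^+=k_{l-1},\qquad\ind p_l^-=k_l-1 .
\]
If $\psi_i=0$, then $w_i(t)=w_i(0)\exp\int_0^t(\beta_i-\sigma)$. As an orbit from
$p$ to $q$ is bounded, along it we have
\begin{equation}\label{window}
\psi_i=0\ \text{and}\ w_i\not\equiv0\quad\Longrightarrow\quad
\sigma(p)\le\beta_i\le\sigma(q).
\end{equation}

{\it Different levels.} Let $p$ and $q$ have levels $l>l'$, so that
$\ind p>\ind q$. First take $\varepsilon=0$ and work in $E$. If $p=0$, it is
joined to $q$ along an axis. Otherwise $p$ is a saddle in the invariant plane
spanned by $e_{k_l}$ and $e_{k_{l'}}$. Its two unstable branches keep opposite
signs of $w_{k_{l'}}$. They end at $p_{l'}^+$ and $p_{l'}^-$, the only critical
points of the plane with a lower value of $F$. So in both cases there is an orbit
from $p$ to $q$. If $l'=l-1$, it is the only one in $E$, by (\ref{window}). By
the proof of Proposition \ref{stable}, applied in $E$, these statements persist
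for small $\varepsilon>0$.

Suppose that the indices differ by one. Then $l'=l-1$ and $\ind p=k_{l-1}\in S$.
By (\ref{window}), a coordinate outside $E$ can be nonzero along the orbit only
if it lies in block $l$ and $p=p_l^-$, or in block $l-1$ and $q=p_{l-1}^+$. In
either case the index formulas show that this block has size one, so it has no
coordinate outside $E$. Hence the orbit is unique in $R^n$.

{\it The same level.} Let $p=p_l^-$ and $q=p_l^+$, with $k_l-k_{l-1}\ge2$. For
$\varepsilon=0$, the sphere $\Sigma$ of radius $\sqrt{2\lambda_l}$ in block $l$
consists of critical points, and the Hessian is nondegenerate in the normal
directions. We apply the persistence theorem for normally hyperbolic manifolds
\cite[Theorem 4.1]{HPS}. It gives a small neighborhood $U$ of $\Sigma$ such that,
for small $\varepsilon$, the orbits contained in $U$ form a manifold
$\Sigma_\varepsilon$ diffeomorphic to $\Sigma$. Its only critical points are $p$
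and $q$, so all its other orbits go from $p$ to $q$.

Conversely, $F(p)-F(q)\to0$ as $\varepsilon\to0$. An orbit from $p$ that leaves
$U$ crosses a fixed shell around $\Sigma$ on which $\|\nabla F\|$ is bounded away
from zero, and so it loses a fixed amount of $F$. Hence all orbits from $p$ to
$q$ lie in $\Sigma_\varepsilon$. If the indices differ by one, then
$k_l-k_{l-1}=2$ and $\ind p=k_l-1\notin S$. In that case $\Sigma_\varepsilon$ is
a circle, and there are exactly two orbits. \eproof

\section{Numerical examples}

\noindent{\bf Example 1 (The four planar portraits)}\quad For $n=2$, Theorems
\ref{class} and \ref{graph} give the following complete list.
\begin{center}
\begin{tabular}{cccl}
$S$&$\beta$&$\psi$&critical points\\ \hline
$\emptyset$&$(-1,-1)$&$(0,0)$&one well\\
$\{1\}$&$(1,-1)$&$(0.1,0)$&two wells, one saddle\\
$\{2\}$&$(1,1)$&$(0,0.1)$&one well, one saddle, one maximum\\
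$\{1,2\}$&$(2,1)$&$(0.1,0.1)$&two wells, two saddles, one maximum
\end{tabular}
\end{center}
The third row is a tilted Mexican hat, in which both branches from the saddle
reach the same well. In every planar potential of the fourth type, each of the
two saddles sends one branch to each well, however shallow the upper well may be.

\bigskip\noindent{\bf Example 2 (The metric matters)}\quad Let
$\beta=(\frac32,\frac12)$ and $\psi=(-1+6\delta^2,3\delta^2)$ with $\delta>0$.
Put $w=(1+\delta X,\delta Y)$. Up to a constant,
\[
\delta^{-3}F=\frac12X(X^2+Y^2)-6X-3Y+\frac\delta8(X^2+Y^2)^2 .
\]
Let $B=\Diag(1,\sqrt\kappa)$, and replace (\ref{xflow}) by the Euclidean gradient
flow of the double well potential $F(Bx)$. In the variable $w=Bx$, this is
$\dot w=-\Diag(1,\kappa)\nabla F(w)$. After a scaling of time, it becomes
\[
\dot X=6-\tfrac12(3X^2+Y^2)+O(\delta),\qquad \dot Y=\kappa(3-XY)+O(\delta).
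\]
For $\delta=0$ the points $\pm(1,3)$ are nondegenerate saddles. At the point
$\theta(1,3)$ the field equals $(1-\theta^2)(6,3\kappa)$. So for $\kappa=6$ the
open segment between the saddles is an orbit. The derivative of the field with
respect to $\kappa$ points to the same side of this segment at all its points.
Hence the Melnikov integral is nonzero, that is, the signed distance between the
two separatrices has a nonzero derivative in $\kappa$. By the implicit function
theorem, for every small $\delta>0$ there is a value of $\kappa$ near $6$ for
which two nondegenerate saddles of index one are joined by an orbit. Thus Theorem
\ref{trans} fails if $B^TB$ is dropped from (\ref{xflow}). The idea of looking
for such orbits near an umbilic point goes back to Guckenheimer \cite{Gu}.

\section{Conclusions}
The canonical dual function was introduced to find the global minimum of the
double well potential. For regular data, its real critical points and their
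position among the $\beta_i$ determine the whole steepest descent flow up to
topological equivalence. The portrait can change only when a critical point
degenerates, and there are exactly $2^n$ nondegenerate portraits. We have not
classified the potentials with degenerate critical points. We also do not know
whether Theorem \ref{ext}(b) holds for $2<\rho<3$, where $\|w\|^{\rho-2}$ is no
longer convex.

\end{document}
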